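# Local convergence of iterative methods in Banach spaces independently of the condition number: optimal rates and superreflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study iterative methods for $F(x)=0$ in real Banach spaces under the condition $\|(F'(x)-F'(y))F'(\beta)^{-1}\|\le M\|x-y\|$, where $\beta$ is the solution and the condition number $\kappa$ of $F'(\beta)$ is arbitrary. For large $\kappa$, every deterministic affine invariant method has a worst-case convergence radius of at most $10/(M\sqrt\kappa)$. We regularize a fourth and a fifth order method, keeping their evaluations and their orders. They then converge on the ball of radius $1/(101M)$ in all Banach spaces, and on any prescribed ball of radius less than $1/M$ in Hilbert spaces. The main theorem describes how fast deterministic methods can converge on a ball of radius $r\le1/(101M)$, when cost is the number of points at which $F$ and its derivatives are evaluated. The residual can decay superlinearly, uniformly in $\kappa$, if and only if the domain space is superreflexive. In infinite dimensions, reducing the error bound from $r$ to $r/10$ has worst-case cost of order $\log\kappa/\log\log\kappa$ in superreflexive spaces and of order $\log\kappa$ in all others. In $L^p$, $1<p<\infty$, the cost is asymptotic to $\max(2,p)\log\kappa/\log\log\kappa$. The regularized methods attain these bounds.

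**Keywords** Local convergence · Banach spaces · Convergence ball · Condition number · Superreflexivity · Regularized Newton methods

**Mathematics Subject Classification** 65J15 · 65J20 · 65Y20 · 46B20

## 1 Introduction

Integral equations, boundary value problems and their discretizations lead to equations

$$F(x)=0,\tag{1}$$

where $F:D\subseteq X\to Y$ is Fréchet differentiable, $X$ and $Y$ are real Banach spaces, and $D$ is open and convex. A local convergence analysis uses information at a solution $\beta$ to answer two questions about an iterative method. How large is the ball of admissible initial points, and how fast is the convergence from this ball?

Maroju, Magreñán, Sarría and Kumar [1] studied the first question for the family

$$\begin{cases}y_n=x_n-\theta F'(x_n)^{-1}F(x_n),\\ z_n=x_n-\theta^{-2}F'(x_n)^{-1}\big((\theta^2+\theta-1)F(x_n)+F(y_n)\big),\\ x_{n+1}=z_n-F'(x_n)^{-1}F(z_n),\end{cases}\tag{2}$$

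and for the variant whose last step is

$$x_{n+1}=z_n-F'(y_n)^{-1}F(z_n).\tag{3}$$

Their radii are largest at $\theta=1$, where the orders are four and five.

Put $A=F'(\beta)$ and $\kappa=\|A\|\|A^{-1}\|$. The usual hypothesis in this subject is

$$\|A^{-1}(F'(x)-F'(y))\|\le M\|x-y\|.\tag{4}$$

It gives the radius $2/(3M)$ for Newton's method [2, 3], and radii for many methods of higher order; see, for example, [4]. The hypothesis stated in [1] has the inverse on the other side:

$$\|(F'(x)-F'(y))A^{-1}\|\le M\|x-y\|.\tag{5}$$

The estimates in [1] actually use (4), so this placement may be unintended. Nevertheless, (5) defines a much larger class of problems. Condition (4) is its special case $\kappa=1$, applied to $A^{-1}F$. In the other direction, (5) implies (4) only with the constant $\kappa M$, and the classical radii then shrink like $1/\kappa$.

We ask which balls and which speeds are possible under (5) when $\kappa$ is large. We show that no deterministic affine invariant method has a ball independent of $\kappa$. For $\theta=1$, regularizing the linear systems in (2) and (3) produces such a ball and preserves the order.

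The main result, Theorem 4, shows that the best speed on this ball is governed by the geometry of $X$. Table 1 summarizes it. The lower bounds hold for all deterministic methods, even those that use every derivative of $F$ at each point.

**Table 1** Optimal worst-case behaviour under (5), for infinite-dimensional $X$ and $\|x_0-\beta\|\le r\le1/(101M)$

| Space $X$ | Mean residual factor over $k$ evaluation points | Points needed to reach error $r/10$ |
|---|---|---|
| not superreflexive, e.g. $C[0,1]$, $L^1$ | $\asymp Mr$ | $\asymp\log\kappa$ |
| superreflexive | tends to $0$ | $\asymp\log\kappa/\log\log\kappa$ |
| $L^p$, $1<p<\infty$, with $q=\max(2,p)$ | $\asymp Mr\,k^{-1/q}$ | $\sim q\log\kappa/\log\log\kappa$ |

The closest earlier work concerns ill-posed problems, where conditions like (5) are standard [5, 6]. Hanke [7] proved that a Levenberg–Marquardt scheme in Hilbert spaces reaches the noise level $\delta$ in $O(\log(1/\delta))$ steps. Kaltenbacher and Previatti de Souza [8] obtained the same count in Banach spaces, under a weaker cone condition, for versions of Bakushinskii's iteratively regularized Gauss–Newton method [9]. Linear convergence on a ball independent of $\kappa$ is therefore essentially known. To our knowledge, the uniform superlinear rate, the lower bounds and the role of superreflexivity are new. Corollary 1 lowers the count to $O(\log(1/\delta)/\log\log(1/\delta))$ under Hanke's condition on a small ball of any superreflexive space.

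Several ingredients are borrowed. Regularization tied to the residual was analysed by Yamashita and Fukushima [10], whose quadratic rate depends on an error bound and hence on the conditioning. Doikov [11] used it to obtain a linear rate in convex minimization under an analogue of (5). The step from summable contraction factors to a superlinear rate is familiar from quasi-Newton methods [12]. Our lower bounds use the resisting oracle of Nemirovsky and Yudin [13], who also showed that the complexity of convex optimization depends on the norm. Flat cut-off functions that hide information from higher derivatives appear, for example, in [14].

Section 2 treats affine invariant methods. Sections 3 and 4 treat the regularized methods in Banach and Hilbert spaces. Section 5 contains the lower bounds and the main theorem. Examples are given in Sect. 6 and conclusions in Sect. 7.

## 2 Local convergence of affine invariant methods

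We work under the following assumption.

**(H)** $F(\beta)=0$, the operator $A=F'(\beta)$ is invertible, $D$ contains the open ball $B(\beta,1/M)$, and (5) holds for all $x,y\in D$.

Write $|h|=\|Ah\|$ for $h\in X$. Then (5) reads $\|(F'(x)-F'(y))h\|\le M\|x-y\|\,|h|$.

**Lemma 1** *Assume (H). For $x,z,\hat x\in D$,*

$$\|F(z)-F(x)-F'(\hat x)(z-x)\|\le\tfrac M2\big(\|z-\hat x\|+\|x-\hat x\|\big)\,|z-x|,\tag{6}$$

$$\big(1-\tfrac M2\|x-\beta\|\big)|x-\beta|\le\|F(x)\|\le\big(1+\tfrac M2\|x-\beta\|\big)|x-\beta|.\tag{7}$$

*If $M\|x-\beta\|<1$, then $F'(x)$ is invertible and $\|AF'(x)^{-1}\|\le(1-M\|x-\beta\|)^{-1}$.*

*Proof* To get (6), integrate $(F'(x+t(z-x))-F'(\hat x))(z-x)$ over $0\le t\le1$. Taking $x=\hat x=\beta$ in (6) gives (7). The last assertion is the Banach lemma applied to $F'(x)A^{-1}$. □

By a *method* we mean a deterministic rule that starts at $w_0=x_0$ and chooses $w_k$ from the germs of $F$ at $w_0,\dots,w_{k-1}$. It may use the norms of $X$ and $Y$, the constant $M$, and a bound $r$ for $\|x_0-\beta\|$. Thus $k$ counts evaluation points, including intermediate ones such as $y_n$ and $z_n$. Throughout,

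$$e_j=w_j-\beta,\qquad f_j=\|F(w_j)\|.$$

A method is *affine invariant* if it produces the points $S^{-1}w_k$ when applied to $T\circ F\circ S$ from $S^{-1}x_0$. Here $S$ is any invertible affine map of $X$ and $T$ is any invertible linear map of $Y$. The methods of Newton, Chebyshev, Halley and Jarratt are affine invariant, as are (2) and (3).

For $\theta=1$, both (2) and (3) have the form

$$w_{j+1}=w_j-F'(\hat w_j)^{-1}F(w_j),\qquad \hat w_j\in\{w_i:\max(0,j-2)\le i\le j\},\tag{8}$$

with $(w_{3n},w_{3n+1},w_{3n+2})=(x_n,y_n,z_n)$. The points $\hat w_j$ of one iteration are $x_n,x_n,x_n$ for (2) and $x_n,x_n,y_n$ for (3). Newton's method has $\hat w_j=w_j$.

**Theorem 1**

*(a) Under (H), every scheme (8) converges to $\beta$ if $\|x_0-\beta\|\le1/(4M\sqrt\kappa)$.*

*(b) For all $M>0$ and $\kappa>100$ there is a problem in the Euclidean plane that satisfies (H), has condition number $\kappa$, and has the following property. From a certain $x_0\in D$ with $\|x_0-\beta\|=10/(M\sqrt\kappa)$, no affine invariant method converges to $\beta$.*

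*Proof* (a) Scale $F$ so that $\|A\|=1$. Then $|h|\le\|h\|\le\kappa|h|$. Since $F'(\hat w_j)e_{j+1}=F'(\hat w_j)e_j-F(w_j)$, Lemma 1 gives

$$|e_{j+1}|\le\frac{M(2\|\hat w_j-\beta\|+\|e_j\|)}{2(1-M\|\hat w_j-\beta\|)}\,|e_j|.\tag{9}$$

In particular, $|e_1|\le2M\|e_0\|^2\le1/(8M\kappa)$. If $\|e_i\|\le1/(4M)$ for all $i\le j$, the factor in (9) is at most $1/2$. By induction, $\|e_{j+1}\|\le\kappa2^{-j}|e_1|\le2^{-j}/(8M)$.

(b) By scaling, take $M=1$, and put $r=10/\sqrt\kappa$. Let $\chi$ be a piecewise quadratic $C^1$ function with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[2/5,\infty)$ and $|\chi''|=25$ in between. Let $\omega$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define on $\mathbb R^2$

$$F(\xi,\eta)=\Big(\xi,\ \kappa^{-1}\big[\eta-4+4(1-\chi(\xi/r))\,\omega(\eta)\big]\Big).$$

On the unit disc $D$, the second component equals $(\eta-4\chi(\xi/r))/\kappa$. Hence $\beta=0$ is a zero, $A=\operatorname{diag}(1,1/\kappa)$, and (5) holds on $D$ with constant $100/(\kappa r^2)=1$. We even allow the method to evaluate $F$ outside $D$.

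Let $\Gamma$ be the line through $x_0=(r,0)$ and $b=(0,4)$. Each point of $\Gamma$ has $\xi\ge r/2$ or $|\eta|>2$. So $F$ coincides with $G(x)=A(x-b)$ in a neighbourhood of $\Gamma$.

Let $S$ be the reflection in $\Gamma$, with linear part $S_0$, and put $T=AS_0^{-1}A^{-1}$. Then $T\circ G\circ S=G$ and $Sx_0=x_0$. The points that an affine invariant method produces for $G$ are therefore fixed by $S$, so they lie on $\Gamma$. By induction, it produces the same points for $F$. Since $0\notin\Gamma$, they do not converge to $\beta$. □

In this example, (2) and (3) give $x_1=b$ for every $\theta\ne0$. Consequently, the convergence theorems of [1] cannot hold with (5) in place of (4).

## 3 Local convergence of the regularized methods in Banach spaces

Let $\mathcal B$ be the closed ball with centre $x_0$ and radius $r$. Choose $q\in[2,\infty)$, $\Lambda\in[1,\infty]$ and a Lipschitz function $\Omega:\mathcal B\to[0,1]$ such that

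$$\Omega\Big(\frac{x+y}2\Big)\le\frac{\Omega(x)+\Omega(y)}2-\Big(\frac{\|x-y\|}{\Lambda r}\Big)^q\qquad(x,y\in\mathcal B).\tag{10}$$

The following choices are available.

- In every Banach space we may take $\Omega=0$ and $\Lambda=\infty$.
- In $L^p$ we may take $\Omega(z)=(\|z-x_0\|/r)^q$ with $q=\max(2,p)$. Then $\Lambda=2$ for $2\le p<\infty$, and $\Lambda=2/\sqrt{p-1}$ for $1<p\le2$; see [15].
- Let $X$ be superreflexive, that is, let it have an equivalent uniformly convex norm. Pisier [16] proved that there are $q<\infty$, $c>0$ and an equivalent norm $\|\cdot\|_*\le\|\cdot\|$ with $\|\frac{x+y}2\|_*^q+c\|x-y\|^q\le\frac12(\|x\|_*^q+\|y\|_*^q)$. Then $\Omega(z)=(\|z-x_0\|_*/r)^q$ satisfies (10) with a finite $\Lambda$ that depends only on $X$.

Fix $K>0$ with $Kr\le1/100$, and put $\sigma=25Kr\le1/4$ and $t_{-1}=f_0$. With $\hat w_j$ as in (8), define

$$m_j(z)=F(w_j)+F'(\hat w_j)(z-w_j),\qquad t_j=\sigma\min(t_{j-1},\Lambda f_j),$$

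$$T_j(z)=\big(\|m_j(z)\|/t_j\big)^q+\Omega(z).$$

The regularized method chooses $w_{j+1}\in\mathcal B$ such that

$$T_j(w_{j+1})\le\inf_{\mathcal B}T_j+2^{-j-2}.\tag{11}$$

If the point (8) exists, lies in $\mathcal B$ and satisfies (11), it is the one chosen. If $f_j=0$, the sequence stays at $w_j$. The method needs the same evaluations of $F$ and $F'$ as (8).

The next lemma assumes no invertibility. Its main step compares each iterate with the following one, which makes the penalty terms telescope.

**Lemma 2** *Suppose that*

$$\|F(z)-F(x)-F'(\hat x)(z-x)\|\le K\max(\|z-\hat x\|,\|x-\hat x\|)\big(\|F(z)\|+\|F(x)\|\big)\tag{12}$$

*for $x,z,\hat x\in\mathcal B$. If $\hat w_j=w_j$ for all $j$, only the case $\hat x=x$ is required. Suppose that $\|F(\beta)\|\le\delta$ for some $\beta\in\mathcal B$, and that $f_j>8\delta/\sigma$ for $0\le j\le k$, where $k\ge1$. Then $f_k\le2\sigma^kf_0$. If $\Lambda<\infty$, then also*

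$$\sum_{j=0}^{k-1}\Big(\frac{f_{j+1}}{f_j}\Big)^q\le(8\sigma\Lambda)^q,\qquad f_k\le\Big(\frac{8\sigma\Lambda}{k^{1/q}}\Big)^kf_0 .$$

*Proof* Put $b_j=f_j/t_{j-1}$ and $u_j=\|m_j(w_{j+1})\|/t_j$. Then $b_0=1$ and $f_j/t_j=\max(b_j,1/\Lambda)/\sigma$. For $z\in\mathcal B$, let $\Delta_j(z)=\max(\|z-\hat w_j\|,\|w_j-\hat w_j\|)\le2r$. From (12),

$$\frac{\|F(z)-m_j(z)\|}{t_j}\le0.02\,\frac{\|F(z)\|}{t_j}+0.04\max\Big(2b_j,\frac{\Delta_j(z)}{\Lambda r}\Big).\tag{13}$$

We first show that $b_j\le2$ for $j\le k+1$. Suppose that $b_j\le2$ for some $j\le k$. Then $t_j\ge\sigma f_j/2\ge4\delta$, and the last term of (13) is at most $0.16$. Hence $\|m_j(\beta)\|/t_j\le0.415$. Comparison with $\beta$ in (11) gives

$$u_j^q\le0.415^q+1+\tfrac14<1.44,$$

so $u_j\le1.2$. Now (13) at $z=w_{j+1}$ gives $0.98\,b_{j+1}\le1.36$, which completes the induction. In particular, $f_k\le2t_{k-1}\le2\sigma^kf_0$.

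Now let $\Lambda<\infty$. Put $d_j=\|w_{j+1}-w_j\|/(\Lambda r)$ and $d_{-1}=d_{-2}=0$. By (10), $d_j\le1$. For $0\le j\le k-1$, set

$$E_j=2b_j+d_{j-2}+d_{j-1}+d_j+d_{j+1}.$$

The maximum in (13) is at most $E_j$ for $z=w_{j+1}$ and for $z=w_{j+2}$. The first choice gives

$$0.98\,b_{j+1}\le u_j+0.04E_j.\tag{14}$$

Since $f_{j+2}/t_j\le b_{j+2}/4$, the second gives $\|m_j(w_{j+2})\|/t_j\le0.255\,b_{j+2}+0.04E_j$.

In (11), compare $w_{j+1}$ with the midpoint of $w_{j+1}$ and $w_{j+2}$. The first term of $T_j$ is convex, so (10) yields

$$T_j(w_{j+1})+2d_{j+1}^q\le T_j(w_{j+2})+2^{-j-1}.$$

Therefore

$$u_j^q+2d_{j+1}^q\le\Omega(w_{j+2})-\Omega(w_{j+1})+2^{-j-1}+(0.255\,b_{j+2}+0.04E_j)^q.\tag{15}$$

Write $[a_j]=(\sum_{j=0}^{k-1}a_j^q)^{1/q}$, and let $U=\max([u_j],[d_{j+1}])$ and $Q=[b_{j+1}]$. Since $b_0=1$, $b_{k+1}\le2$ and $d_0\le1$, Minkowski's inequality gives

$$[b_{j+2}]\le Q+2,\qquad[E_j]\le2Q+4U+5.$$

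When (15) is summed over $j$, the penalty terms and the tolerances together contribute at most $2$. Thus (15) and (14) give

$$U\le\sqrt2+0.255(Q+2)+0.04(2Q+4U+5),\qquad0.98\,Q\le U+0.04(2Q+4U+5).$$

The first inequality implies $U\le2.53+0.4Q$, and the second reads $0.9Q\le1.16U+0.2$. Hence $Q<8$.

Finally, $f_{j+1}/f_j=b_{j+1}t_j/f_j\le\sigma\Lambda b_{j+1}$. This proves the bound on the sum. The bound on $f_k$ follows from the inequality of arithmetic and geometric means. □

**Theorem 2** *Assume (H), let $\|x_0-\beta\|\le r\le1/(101M)$, and take $K=1.01M$. Then the sequence (11) converges to $\beta$, and for $k\ge1$*

$$f_k\le2(26Mr)^kf_0,\qquad f_0\|e_k\|\le2\kappa r f_k .$$

*If $\Lambda<\infty$, then also*

$$f_k\le\Big(\frac{202\,\Lambda Mr}{k^{1/q}}\Big)^kf_0.$$

*If $\|x_0-\beta\|<r$, the steps coincide with (8) from some index on. In that case the regularized versions of (2) and (3) with $\theta=1$ have orders at least four and five.*

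*Proof* Points of $\mathcal B$ lie within $2r$ of $\beta$. So $\mathcal B\subset D$, and (7) gives $|x-\beta|\le1.01\|F(x)\|$ on $\mathcal B$. Hence (6) implies (12), and Lemma 2 with $\delta=0$ gives the bounds on $f_k$. The error bound follows from $\|e_k\|\le1.01\|A^{-1}\|f_k$ and $f_0\le1.01\|A\|r$.

Let $\|x_0-\beta\|<r$, and denote the point (8) by $w_j^\circ$. Since $w_j^\circ\to\beta$, it lies in $\mathcal B$ for large $j$, and $T_j(w_j^\circ)=\Omega(w_j^\circ)\le1$. Every $z\in\mathcal B$ with $T_j(z)\le T_j(w_j^\circ)$ satisfies

$$\|F'(\hat w_j)(z-w_j^\circ)\|=\|m_j(z)\|\le t_j.$$

As $\Omega$ is Lipschitz and the inverses of $F'(\hat w_j)$ are uniformly bounded, $T_j(w_j^\circ)-\inf T_j=O(t_j)=O(4^{-j})$. So $w_j^\circ$ satisfies (11) for all large $j$.

From then on (9) applies. With $e=\|x_n-\beta\|$, the errors at $y_n$ and $z_n$ are $O(e^2)$ and $O(e^3)$. The error at $x_{n+1}$ is $O(e^4)$ for (2) and $O(e^5)$ for (3). □

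Lemma 2 also covers ill-posed equations with noisy data, under the condition used in [7]:

$$\|G(z)-G(x)-G'(x)(z-x)\|\le K\|z-x\|\,\|G(z)-G(x)\|.\tag{16}$$

**Corollary 1** *Let $X$ be superreflexive, and choose $\Omega,q,\Lambda$ with $\Lambda<\infty$. Let $G$ satisfy (16) on $\mathcal B$ with $Kr\le1/100$. Let $\beta\in\mathcal B$ and $\|G(\beta)-y^\delta\|\le\delta$. As $\delta\to0$, at most*

$$(q+o(1))\frac{\log(1/\delta)}{\log\log(1/\delta)}$$

*evaluations of $G$ and $G'$ suffice to find $z\in\mathcal B$ with $\Omega(z)\le\Omega(\beta)$ and $\|G(z)-G(\beta)\|\le4\delta$.*

*Proof* Apply (11) with $\hat w_j=w_j$ to $F=G-y^\delta$, and stop at the first $k$ with $f_k\le8\delta/\sigma$. Lemma 2, applied with $k-1$, gives the count.

Since $2Krf_k\le0.64\delta$, inequality (12) gives $\|m_k(\beta)\|\le2\delta$. Let $z$ minimize the continuous convex function $\Omega$ on $\{z\in\mathcal B:\|m_k(z)\|\le2\delta\}$. A minimizer exists by reflexivity, and $\Omega(z)\le\Omega(\beta)$. By (12) again, $0.98\|F(z)\|\le2.64\delta$, so $\|G(z)-G(\beta)\|\le4\delta$. □

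These two properties of $z$ give the usual error rates. For example, let $X,Y$ be Hilbert spaces, $\Omega(z)=\|z-x_0\|^2/r^2$ and $A=G'(\beta)$. If $\beta-x_0=(A^*A)^\nu v$ with $0<\nu\le1/2$, then

$$\|z-\beta\|^2\le2\langle\beta-x_0,\beta-z\rangle\le2\|v\|\,\|z-\beta\|^{1-2\nu}\|A(z-\beta)\|^{2\nu}.$$

By (16), $\|A(z-\beta)\|\le5\delta$. Hence $\|z-\beta\|=O(\delta^{2\nu/(2\nu+1)})$.

## 4 Local convergence of the regularized methods in Hilbert spaces

No method can guarantee convergence from distance $1/M$. Indeed, $x^2-M^{-2}$ satisfies (H) at both of its zeros, and both lie at that distance from $x_0=0$.

In Hilbert spaces, explicit Levenberg–Marquardt steps approach this limit for every $\kappa$. With $J_j=F'(\hat w_j)$, they are

$$w_{j+1}=w_j-(J_j^*J_j+c^2f_j^2I)^{-1}J_j^*F(w_j).\tag{17}$$

The sequence again stays at $w_j$ if $f_j=0$. The proof refines the monotonicity argument of [7].

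**Theorem 3** *Let $X,Y$ be Hilbert spaces and assume (H). Let $0<\tau<1$, $c=100M/\tau$ and $\|x_0-\beta\|\le(1-\tau)/M$. Then the sequence (17) satisfies $\|e_k\|\le\|e_0\|$ and converges to $\beta$. For $k\ge1$,*

$$f_k\le\Big(\frac{200M\|e_0\|}{\tau^{3/2}\sqrt k}\Big)^kf_0.$$

*If the $\hat w_j$ are chosen as in (2) or (3) with $\theta=1$, the order is at least four or five, respectively.*

*Proof* Rescale so that $M=1$. Put

$$s_j=w_{j+1}-w_j,\qquad\rho_j=F(w_j)+J_js_j,\qquad u_j=\frac{\|\rho_j\|}{cf_j},\qquad v_j=\|s_j\|.$$

Let $V_j=v_j+v_{j-1}+v_{j-2}$, with $v_{-1}=v_{-2}=0$. From (17),

$$s_j=-\frac{J_j^*\rho_j}{c^2f_j^2},\qquad\|\rho_j\|\le f_j,\qquad v_j\le\frac1{2c}.$$

Suppose that $\|e_i\|\le1-\tau$ for $i\le j$. Then $\|e_{j+1}\|\le1-\tau/2$, and (7) gives $|e_j|\le2f_j$ and $|e_{j+1}|\le2f_{j+1}$. By (6),

$$\|F(w_{j+1})-\rho_j\|\le2V_j(f_j+f_{j+1}).$$

Since $V_j\le3/200$, it follows that $f_{j+1}\le2f_j$, and therefore

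$$\|F(w_{j+1})-\rho_j\|\le6V_jf_j.\tag{18}$$

By (6) and (5),

$$\|F'(w_{j+1})e_{j+1}-F(w_{j+1})\|\le(1-\tfrac\tau2)f_{j+1},\qquad\|(J_j-F'(w_{j+1}))e_{j+1}\|\le4V_jf_j.$$

Together with (18), these give $\|J_je_{j+1}-\rho_j\|\le(1-\frac\tau2)\|\rho_j\|+16V_jf_j$. Hence

$$\begin{aligned}\|e_j\|^2-\|e_{j+1}\|^2&=v_j^2+\frac{2\langle\rho_j,J_je_{j+1}\rangle}{c^2f_j^2}\\&\ge v_j^2+\tau u_j^2-\frac{32}cu_jV_j\ \ge\ v_j^2+\frac\tau2u_j^2-\frac{512}{\tau c^2}V_j^2 .\end{aligned}$$

We have $512/(\tau c^2)\le1/18$ and $\sum_{i\le j}V_i^2\le9\sum_{i\le j}v_i^2$. Summation gives

$$\|e_{j+1}\|^2+\frac12\sum_{i\le j}(v_i^2+\tau u_i^2)\le\|e_0\|^2,$$

which completes the induction.

By (18), $f_{j+1}/f_j\le cu_j+6V_j$. Consequently,

$$\sum_j(f_{j+1}/f_j)^2\le2c^2\sum_ju_j^2+648\sum_jv_j^2\le4c^2\|e_0\|^2/\tau.$$

The inequality of arithmetic and geometric means gives the rate, and (7) gives $w_k\to\beta$.

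Finally, $\rho_j=c^2f_j^2(J_jJ_j^*+c^2f_j^2I)^{-1}F(w_j)=O(\|e_j\|^3)$. So (9) holds with an additional term $O(\|e_j\|^3)$, and the orders follow as in Theorem 2. □

## 5 Optimal rates

We now construct $2^{k+1}$ problems, indexed by strings of signs, for which an adversary can limit each evaluation to revealing one new sign. All of them have the same derivative at the solution.

### 5.1 Trees in Banach spaces

Let $k\ge1$ and $0<\gamma\le1/8$. A *$(k,\gamma)$-tree* in $X$ consists of points $u_\varepsilon$, $\varepsilon\in\{-1,1\}^{k+1}$, forming a set of diameter at most $1$, and continuous affine functions $a_v:X\to\mathbb R$. The functions of *level* $l$, $1\le l\le k+1$, are indexed by the words $v\in\{-1,1\}^{l-1}$. They must satisfy two conditions.

**(T1)** The value $a_v(u_\varepsilon)$ is $\pm1$ and depends only on $v$ and $\varepsilon_1,\dots,\varepsilon_l$. It equals $\varepsilon_l$ if $\varepsilon$ begins with $v$.

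**(T2)** The linear part satisfies $\|a_v'\|\le1/\gamma$. At the last level, $\|a_v'\|\le8$.

We say that $X$ *contains $\ell_q^n$* if there are $\zeta_1,\dots,\zeta_n\in X$ with $\frac12\|\xi\|_q\le\|\sum\xi_i\zeta_i\|\le\|\xi\|_q$ for all $\xi\in\mathbb R^n$.

**Lemma 3**

*(a) If $X$ contains $\ell_q^{k+1}$, where $q\ge2$, then it has a $(k,k^{-1/q}/8)$-tree.*

*(b) If $X$ is not superreflexive, then it has a $(k,1/8)$-tree for every $k$.*

*Proof* (a) By the Hahn–Banach theorem, the coordinate functionals extend to functionals $\zeta_i^*$ on $X$ of norm at most $2$. Take

$$u_\varepsilon=\tfrac14\Big(k^{-1/q}\sum_{i\le k}\varepsilon_i\zeta_i+\varepsilon_{k+1}\zeta_{k+1}\Big).$$

Take $a_v=4k^{1/q}\zeta_l^*$ at level $l\le k$, and $a_v=4\zeta_{k+1}^*$ at the last level. Then $\|u_\varepsilon\|\le1/2$, and (T1) and (T2) hold.

(b) We use the following theorem of James [17]. If $X$ is not superreflexive, then for every $N$ there are $\zeta_1,\dots,\zeta_N$ in the unit ball of $X$ and $\zeta_1^*,\dots,\zeta_N^*$ in the unit ball of $X^*$ such that $\zeta_i^*(\zeta_j)=1/2$ for $i\le j$ and $\zeta_i^*(\zeta_j)=0$ for $i>j$.

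Take $N=2^{k+1}$, and index both sequences by sign strings in lexicographic order. Put

$$u_\varepsilon=\zeta_\varepsilon/2,\qquad a_v=8\zeta^*_{(v,1,-1,\dots,-1)}-1.$$

Then $a_v(u_\varepsilon)=1$ if $(\varepsilon_1,\dots,\varepsilon_l)\ge(v,1)$, and $a_v(u_\varepsilon)=-1$ otherwise. This gives (T1). Condition (T2) and the diameter bound are immediate. □

### 5.2 A lower bound for all methods

**Lemma 4** *Suppose that $X$ has a $(k,\gamma)$-tree. Let $Mr\le1$ and $s=\gamma Mr/100$. There are a Banach space $Y$, a point $x_0$ and $C^\infty$ operators $F_\varepsilon:X\to Y$ with the following properties. Each $F_\varepsilon$ satisfies (H) with $D=X$ at a zero $\beta_\varepsilon$, where $\|x_0-\beta_\varepsilon\|\le r$ and $\kappa\le s^{-k-2}$. For every method there is an $\varepsilon$ such that*

$$\|w_k-\beta_\varepsilon\|\ge r/8,\qquad\|F_\varepsilon(w_k)\|_Y\ge\tfrac13s^k\|F_\varepsilon(x_0)\|_Y>0.$$

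*Proof* By rescaling, assume $r=1$ and $M\le1$.

*The space $Y$.* For $l\le k+1$, let $\alpha_l(h)$ be the largest absolute value of $a_v'(h)$ over the functions of level $l$. Put $\alpha_{k+2}(h)=\|h\|$. Let $Y$ be $X$ with the norm

$$\|h\|_Y=\Big(\sum_{l=1}^{k+2}s^{2l}\alpha_l(h)^2\Big)^{1/2}.$$

Then $s^{k+2}\|h\|\le\|h\|_Y\le(2s/\gamma)\|h\|\le\|h\|$. So the identity $A:X\to Y$ has condition number at most $s^{-k-2}$.

*Cut-off functions.* On $\mathbb R^l$, the function

$$\psi_l(y)=\min\big(1,\max(0,5\min_iy_i-2)\big)$$

is $5$-Lipschitz in the maximum norm. Choose a smooth probability density on $\mathbb R$ that is supported in $[-1/4,1/4]$ and whose derivative has $L^1$ norm at most $5$. Let $\Phi_l$ be the convolution of $\psi_l$ with the product of $l$ copies of this density.

Then $\Phi_l=0$ where $\min y_i\le3/20$, and $\Phi_l=1$ where $\min y_i\ge17/20$. Differentiating the kernel shows that every $\partial_i\Phi_l$ is $25$-Lipschitz in the maximum norm, for every $l$.

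*The operators.* Fix $\varepsilon$ and put

$$g_i(x)=\varepsilon_i\,a_{(\varepsilon_1,\dots,\varepsilon_{i-1})}(x),\qquad\varphi_0=1,\qquad\varphi_l=\Phi_l(g_1,\dots,g_l),$$

$$c_l=u_{(\varepsilon_1,\dots,\varepsilon_l,1,\dots,1)}\qquad(0\le l\le k+1).$$

Let $\beta_\varepsilon=c_{k+1}$, and let $x_0=c_0$, which does not depend on $\varepsilon$. Define

$$F_\varepsilon(x)=x-c_0-\sum_{l=0}^k\varphi_l(x)(c_{l+1}-c_l).\tag{19}$$

By (T1), $g_i(\beta_\varepsilon)=1$ for all $i$. Thus $F_\varepsilon(x)=x-\beta_\varepsilon$ near $\beta_\varepsilon$, and $F_\varepsilon'(\beta_\varepsilon)=A$. By (T1) and the diameter bound,

$$\alpha_j(c_{l+1}-c_l)=0\quad(j\le l),\qquad\alpha_j(c_{l+1}-c_l)\le2\quad(j>l).\tag{20}$$

*Condition (5).* The absolute value of $(\varphi_l'(x)-\varphi_l'(y))h$ is at most $25\gamma^{-1}\|x-y\|\sum_{i\le l}\alpha_i(h)$. By (20), for $1\le j\le k+2$,

$$s^j\alpha_j\big((F_\varepsilon'(x)-F_\varepsilon'(y))h\big)\le\frac{50}\gamma\|x-y\|\sum_{i<j}(j-i)s^{j-i}\cdot s^i\alpha_i(h).$$

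The sum is a convolution, and $\sum_{n\ge1}ns^n\le2s$. Young's inequality in $\ell_2$ gives

$$\|(F_\varepsilon'(x)-F_\varepsilon'(y))h\|_Y\le\frac{100s}\gamma\|x-y\|\,\|h\|_Y=M\|x-y\|\,\|Ah\|_Y.$$

*Choice of $\varepsilon$.* If $g_l(x)\le0$, then every $\varphi_i$ with $i\ge l$ vanishes near $x$. In that case the germ of $F_\varepsilon$ at $x$ depends only on $\varepsilon_1,\dots,\varepsilon_l$.

Given a method, we choose the signs successively. Suppose that $\varepsilon_1,\dots,\varepsilon_j$ have been chosen and determine the germs at $w_0,\dots,w_{j-1}$. They then determine $w_j$. Choose $\varepsilon_{j+1}$ so that $g_{j+1}(w_j)\le0$. This determines the germ at $w_j$, and the construction continues up to $j=k$.

*The bounds.* We have $g_{k+1}(w_k)\le0$ and $g_{k+1}(\beta_\varepsilon)=1$. By (T2), $\|w_k-\beta_\varepsilon\|\ge1/8$.

Let $l$ be the least index with $g_l(w_k)<17/20$. Then $\varphi_i(w_k)=1$ for $i<l$, so

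$$F_\varepsilon(w_k)=w_k-c_l-\sum_{i\ge l}\varphi_i(w_k)(c_{i+1}-c_i).$$

By (20), the linear part of $g_l$ annihilates the last sum. Since $g_l(c_l)=1$, we obtain

$$\|F_\varepsilon(w_k)\|_Y\ge s^l(1-g_l(w_k)).$$

If $l=k+1$, this is at least $s^{k+1}$. If $l\le k$, it is at least $\frac3{20}s^k\ge s^{k+1}$.

Finally, the condition $g_1(x_0)\le0$ forces $\varepsilon_1=-1$ and gives $F_\varepsilon(x_0)=c_0-c_1\ne0$. By (20), this vector has norm at most $3s$ in $Y$. □

If $X$ is a Hilbert space and the tree of Lemma 3(a) is used, then $Y$ is a Hilbert space as well.

### 5.3 The main theorem

Fix $X$, $M$ and $r$. Consider all problems that satisfy (H), with any space $Y$, and all initial points with $0<\|x_0-\beta\|\le r$. A method that leaves $D$ is counted as failing. Define

$$R_k=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \frac{\|F(w_k)\|}{\|F(x_0)\|}.$$

Let $N(\kappa)$ be the least $k$ for which some method guarantees $\|w_k-\beta\|\le r/10$ on all these problems with condition number at most $\kappa$.

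**Theorem 4** *Let $X$ be an infinite-dimensional real Banach space, and let $0<Mr\le1/101$. The following bounds hold for all $k\ge1$, and the asymptotic statements hold as $\kappa\to\infty$ with $X$, $M$ and $r$ fixed.*

*(a) If $X$ is not superreflexive, then*

$$\tfrac13(Mr/800)^k\le R_k\le2(26Mr)^k,\qquad N(\kappa)\asymp\log\kappa.$$

*(b) Let $X$ be superreflexive, with $q$ and $\Lambda<\infty$ as in (10). Let $q_0\ge2$ be such that $X$ contains $\ell_{q_0}^n$ for all $n$; the value $q_0=2$ is always admissible. Then*

$$\frac13\Big(\frac{Mr}{800\,k^{1/q_0}}\Big)^k\le R_k\le\Big(\frac{202\,\Lambda Mr}{k^{1/q}}\Big)^k,$$

$$(q_0-o(1))\frac{\log\kappa}{\log\log\kappa}\le N(\kappa)\le(q+o(1))\frac{\log\kappa}{\log\log\kappa}.$$

*(c) If $X=L^p$ with $1<p<\infty$, and $q=\max(2,p)$, then*

$$R_k^{1/k}\asymp Mr\,k^{-1/q},\qquad N(\kappa)\sim q\,\frac{\log\kappa}{\log\log\kappa}.$$

*In particular, $R_k^{1/k}\to0$ if and only if $X$ is superreflexive. The regularized versions (11) of (2) and (3) with $\theta=1$ satisfy all the upper bounds.*

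*Proof* The upper bounds on $R_k$ are those of Theorem 2, and the lower bounds follow from Lemmas 3 and 4. By Dvoretzky's theorem [18], every infinite-dimensional Banach space contains $\ell_2^n$ for all $n$.

By the error bound of Theorem 2, $N(\kappa)\le k$ as soon as the stated upper bound on $R_k$ is at most $1/(20\kappa)$. The negative logarithm of that bound is of order $k$ in (a). In (b) it equals $(1+o(1))\,q^{-1}k\log k$. Solving for $k$ gives the upper bounds on $N(\kappa)$.

A method that succeeds before step $k$ can repeat its last point. Hence Lemma 4 gives $N(\kappa)>k$ whenever $(k+2)\log(1/s)\le\log\kappa$. In (a) we have $s=Mr/800$. In (b) we have $s=Mr/(800k^{1/q_0})$, and the left side equals $(1+o(1))\,q_0^{-1}k\log k$. This gives the lower bounds on $N(\kappa)$.

In $L^p$, inequality (10) holds with $q=\max(2,p)$. We can take $q_0=q$, by using disjointly supported functions if $p\ge2$ and Dvoretzky's theorem if $p<2$. This proves (c). □

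In every infinite-dimensional space, $R_k\ge\exp(-O(k\log k))$. So no method has an order greater than one with constants independent of $\kappa$, although the orders four and five hold for each fixed problem.

In $L^p$, the regularized method (2) uses one derivative for every three values of $F$. To leading order, it needs no more evaluation points in the worst case than the best method that receives all derivatives at every point.

## 6 Examples

*Example 1* Take the operator of Theorem 1(b), with $M=1$. Its constant in (4) is $\kappa$, and so is its centre-Lipschitz constant. Table 2 compares the radii. The first row rescales the value $0.2724$ reported in [1, Table 2] for unit constants.

**Table 2** Radii of convergence balls in Example 1

| | $\kappa=10^4$ | $\kappa=10^8$ |
|---|---|---|
| Method (3), $\theta=1$, from [1] with (4) | $2.7\times10^{-5}$ | $2.7\times10^{-9}$ |
| Method (3), $\theta=1$, from Theorem 1(a) | $2.5\times10^{-3}$ | $2.5\times10^{-5}$ |
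| Upper limit for affine invariant methods | $10^{-1}$ | $10^{-3}$ |
| Method (11), from Theorem 2 | $9.9\times10^{-3}$ | $9.9\times10^{-3}$ |
| Method (17), $\tau=0.1$, from Theorem 3 | $0.9$ | $0.9$ |

*Example 2* Let $X=Y=C[0,1]$, and consider the Hammerstein operator of [1, Example 3],

$$H(u)(s)=u(s)-5\int_0^1st\,u(t)^3\,dt.$$

For $0<\lambda<1$, let $A_\lambda x=\lambda x+(1-\lambda)\int_0^1x(t)\,dt$ and $F=H\circ A_\lambda$. Then $\beta=0$ and $F'(0)=A_\lambda$, and

$$(F'(x)-F'(y))A_\lambda^{-1}=H'(A_\lambda x)-H'(A_\lambda y).$$

Since $\|A_\lambda\|=1$, condition (5) holds on the unit ball with $M=15$. Theorem 2 gives the radius $1/1515$ for every $\lambda$.

In contrast, $A_\lambda^{-1}$ maps the function $s$ to $\frac12+(s-\frac12)/\lambda$. Testing with constant functions shows that the constant in (4) on a ball of radius $\rho$ is at least $15\rho/(2\lambda)$. The classical radii therefore tend to zero with $\lambda$.

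*Example 3* Let $X=L^p[0,1]$ with $1<p<\infty$, let $Y=L^2[0,1]$, and consider the ill-posed equation given by

$$G(x)(s)=\exp\int_0^1a(s,t)x(t)\,dt,$$

where $a$ is continuous and $|a|\le1$. The scalar inequality $|e^d-1-d|\le|d|\,|e^d-1|$ shows that (16) holds with $K=1$. Corollary 1 applies with $r=1/100$ and $q=\max(2,p)$, however smooth the kernel is.

## 7 Conclusions

Under condition (5), the best worst-case radius of an affine invariant method is of order $1/(M\sqrt\kappa)$. Regularizing the linear steps of (2) and (3) with $\theta=1$ removes the dependence on $\kappa$ and keeps the orders. In Hilbert spaces, it brings the radius arbitrarily close to the limit $1/M$.

On a ball of radius at most $1/(101M)$, superlinear convergence uniform in $\kappa$ is possible exactly when $X$ is superreflexive. The growth order of the optimal deterministic evaluation count is determined for every infinite-dimensional real Banach space, and its leading constant is determined for $L^p$, $1<p<\infty$.

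The regularized methods need bounds for $M$ and $r$, and the work of solving the convex subproblems (11) is not counted. The numerical constants have not been optimized. The leading constant of $N(\kappa)$ remains open for superreflexive spaces in which $q$ and $q_0$ cannot be chosen arbitrarily close.
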